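# Beating the Convex Envelope Guarantee Is NP-Hard for Network Flows with Scaled Copies of Any Non-Convex Piecewise Linear Cost

Claude

*Autonomous unpublished manuscript*

**Abstract**

The linear programming (LP) relaxations of the standard models for piecewise linear costs replace each cost by its lower convex envelope. We show that, unless P = NP, no polynomial-time method has a better worst-case guarantee. Fix any non-convex, lower semi-continuous piecewise linear function $g$ with rational data. We consider single-commodity flows in directed acyclic networks whose arc costs are copies of $g$, scaled in both flow and cost. It is NP-hard to compute a lower bound that always closes a fixed positive fraction of the LP gap. If $g\ge0$, the approximation threshold is exactly the supremum of the ratio of $g$ to its envelope. If $g$ is also continuous, concave and positive at full load, this threshold persists with a single source and redundant capacities.

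**Key words:** piecewise linear costs, network flows, convex envelope, hardness of approximation

## 1 Introduction

Volume discounts, fixed charges and modular equipment all lead to network flow problems with non-convex piecewise linear costs. Croxton, Gendron and Magnanti [5] asked which of the incremental, multiple choice and convex combination models gives the best LP bound, and proved that all three give the bound of the lower convex envelope. Later models attain this bound with fewer integer variables [11][15]. Other work raises it on particular instances by exploiting the constraints, through variable disaggregation [2][6] or cutting planes [12]. This leaves a broader question: can any tractable model guarantee a better bound than the textbook ones? We show that, unless P = NP, the answer is no for every shape of non-convex cost, even for a single commodity, when each arc may scale that shape.

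Let $g$ be a piecewise linear function on $[0,1]$ with rational data. Its breakpoints are $0=b^0<\dots<b^S=1$, and it equals $f^s+c^sx$ inside segment $s$. As in [5], $g(0)=0$ and $g$ is lower semi-continuous, taking the lower of the adjacent segment values at each positive breakpoint. Its lower convex envelope $\underline g$ is continuous and piecewise linear, and the vertices of $\underline g$ lie on the graph of $g$ at breakpoints.

An instance of the problem $NF(g)$ is a directed network with rational node supplies and demands, capacities $u_a>0$ and weights $w_a\ge0$. The task is to find

$$z^*=\min\Big\{\sum_a w_a\,g(x_a/u_a)\;:\;x\text{ meets the supplies and demands},\ 0\le x\le u\Big\}.\tag{1}$$

We call $x_a/u_a$ the *load* of arc $a$. By [5], the LP value $z^{LP}$ of each textbook model is obtained by substituting $\underline g$ for $g$ in (1).

When $g\ge0$, let $\rho(g)$ be the least $\rho\ge1$ with $g\le\rho\,\underline g$, or $\infty$ if there is none. If $\rho(g)$ is finite, an optimal LP flow costs at most $\rho(g)z^{LP}$. We prove that every smaller approximation factor is NP-hard to achieve. For example, suppose the unit price falls by 20% once an arc is half full. The LP flow is then within a factor $10/9$ of optimal, and $10/9$ is best possible unless P = NP.

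NP-hardness of exact concave cost flow is classical [9]. For fixed charges, where $\rho(g)=\infty$, hardness factors that grow with the network follow from Even, Kortsarz and Slany [7] and from Halperin and Krauthgamer [10], under stronger complexity assumptions. Bellare and Rogaway [3] and Brieden [4] proved inapproximability for quadratic programming and norm maximization over general polytopes. Paccagnan and Gairing [13] found function-by-function thresholds in a different setting, discrete resource selection with convex costs. We know of no earlier determination of the threshold of $NF(g)$ for a function with $1<\rho(g)<\infty$.

Our proof borrows Feige's set system [8] and the idea, used in [10], of composing a covering instance with itself along a tree. The main new step superposes these trees at many scales, so that the load of a randomly chosen arc behaves like a random walk. For a satisfiable formula, some flow drives the walk to points where $g$ meets its envelope. For an unsatisfiable formula, the walk barely moves under any flow.

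Section 2 describes the constructions. Section 3 analyzes them and derives the consequences for bounds and algorithms.

## 2 Three Constructions

Write $[n]=\{1,\dots,n\}$. Fix rational numbers $0\le x^-<\hat x<x^+\le1$ and $0<\varepsilon<1$. Set $\eta=\varepsilon^2/10$, and choose an integer $h\ge2$ with

$$\eta^3h\ge8(4+2\ln h).\tag{2}$$

Then set

$$\gamma=\frac1{2h^2},\qquad d=1+\frac3\gamma,\qquad T=\frac{3d}{\gamma^2},\qquad\delta=\frac{\gamma}{3d^2T^2}.$$

Given a 3SAT formula, we build a set system, then a block, and finally a network.

### 2.1 Set System

A *label cover instance* is a simple biregular bipartite graph with sides $A$ and $B$, together with a map $\pi_{vy}:\Sigma\to\Sigma'$ for each edge $(v,y)$. A labeling assigns members of $\Sigma$ to $A$ and members of $\Sigma'$ to $B$. It satisfies $(v,y)$ if $\pi_{vy}$ maps the label of $v$ to the label of $y$.

We use the following consequence of the PCP theorem [1] and the parallel repetition theorem [14]; see [8, Section 2]. For every $\delta>0$ there are fixed alphabets $\Sigma,\Sigma'$, with $|\Sigma|\ge2$, and a polynomial-time map from formulas to label cover instances such that:

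- if the formula is satisfiable, some labeling satisfies every edge;
- otherwise, no labeling satisfies more than a fraction $\delta$ of the edges;
- under every $\pi_{vy}$, each member of $\Sigma'$ has exactly $|\Sigma|/|\Sigma'|$ preimages.

The last property needs a small adjustment to [8]. There, before repetition, the labels of a clause are the seven satisfying assignments to its three distinct variables. List twice each assignment that makes exactly one literal true. The value of the game does not change, and each variable is now true in five of the ten labels. Repetition preserves this balance.

The universe $U$ consists of all tuples $(y,v_1,\dots,v_d,\chi)$, where $y\in B$, the $v_i$ are neighbors of $y$ (repetitions allowed), and $\chi:\Sigma'\to[d]$. For each $(v,\sigma)\in A\times\Sigma$, form the set of tuples that have

$$v_i=v\quad\text{and}\quad\chi(\pi_{vy}(\sigma))=i\qquad\text{for some }i\in[d].$$

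For a given tuple and set, at most one $i$ qualifies. Let $k=|A|$, $\Delta=|\Sigma|$ and $m=k\Delta$, and number the sets $S_1,\dots,S_m$. Note that $\Delta$ is a constant. We record three facts.

(a) *Each set contains a fraction $1/k$ of $U$.* In a uniform tuple each $v_i$ is uniform on $A$, so each index $i$ qualifies with probability $1/(kd)$.

(b) *Each tuple lies in exactly $\Delta$ sets.* Each $\sigma'\in\Sigma'$ determines $i=\chi(\sigma')$ and accounts for $|\Sigma|/|\Sigma'|$ sets, one for each preimage under $\pi_{v_iy}$.

(c) *If the formula is satisfiable, some $k$ of the sets partition $U$.* Take the sets given by a labeling that satisfies every edge. If $y$ has label $\sigma'$, a tuple belongs to the chosen set of $v_{\chi(\sigma')}$ and to no other chosen set.

### 2.2 Block

A *terminal* is a vector $\tau\in U^h$, and a *word* is a vector $\nu\in[m]^h$. The word *serves* the terminal if $\tau_j\in S_{\nu_j}$ for all $j$. Give each terminal mass $|U|^{-h}$, and let it divide this mass arbitrarily among the words serving it. The result is a probability distribution $\mu$ on words. Let $\mathcal P$ be the convex set of all distributions obtained in this way.

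For a prefix $\nu\in[m]^j$, let $\mu(\nu)$ be the mass of the words that begin with $\nu$, and define

$$\varphi(\nu)=k^j\mu(\nu),\qquad F^\mu_j(\nu)=m^j\mu(\nu).$$

By (a), $0\le\varphi\le1$ and $0\le F_j^\mu\le\Delta^j$. We regard $F^\mu_j$ as a random variable by drawing a word uniformly from $[m]^h$. It has mean one, and it is the conditional expectation of $F_h^\mu$ given the first $j$ letters. The *concentration* of $\mu$ is

$$C(\mu)=\sum_{j=1}^h\ \sum_{\nu\in[m]^j}\mu(\nu)\varphi(\nu)=\sum_{j=1}^h\Delta^{-j}\,E\big[(F_j^\mu)^2\big].\tag{3}$$

By (a) and (b), dividing every terminal's mass equally gives the uniform distribution $\mu^0\in\mathcal P$.

If the formula is satisfiable, $\mathcal P$ also contains the uniform distribution $\mu^*$ on the $k^h$ words formed from the partition in (c). The variable $F_j^*=F_j^{\mu^*}$ equals $\Delta^j$ with probability $\Delta^{-j}$ and is zero otherwise.

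### 2.3 Network

Define the constants

$$Z=\sum_{j=1}^h\Delta^{-j},\qquad\alpha_j=\frac{\Delta^{-j}}Z,\qquad V=\sum_{j=1}^h\alpha_j(\Delta^j-1)=\frac hZ-1,$$

$$\theta=\frac{x^+-x^-}{2\Delta^h},\qquad L=\Big\lceil\frac1{\varepsilon\theta^2V}\Big\rceil,\qquad N=\Big\lceil\Big(\frac{L\Delta^{2h}}{\eta V}\Big)^2\Big\rceil.$$

Since $Z<1$, $h\ge2$ and $V\le\Delta^h$, we have

$$h/Z\le2V,\qquad\theta^2V\le1/4,\qquad\theta^2VL\le2/\varepsilon.\tag{4}$$

*Windows.* We arrange the levels of a tree in nested intervals called windows. A window of rank 0 is a single level, which we call *priced*. A window of rank $i\ge1$ has $h$ consecutive *parts*. Each part consists of one *own level* of the window, followed by $N$ windows of rank $i-1$.

Let the levels $1,\dots,H$ form one window of rank $L$, so that $H$ is a constant. Write $t(I)$ for the last level of window $I$.

We draw a *random priced level* as follows. Starting from the window of rank $L$, choose part $j$ with probability $\alpha_j$, choose one of its $N$ subwindows uniformly, and repeat until reaching rank 0. Let $P(t)$ be the probability of ending at level $t$. It is zero for own levels.

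*Tree arcs.* Take the complete $m$-ary tree of depth $H$, directed away from the root. Its nodes at depth $t$ are the vectors in $[m]^t$. An arc entering depth $t$ has capacity $m^{-t}$ and weight $P(t)m^{-t}$, so the weights sum to one. The root supplies $\hat x$, and each leaf demands $\hat xm^{-H}$.

*Sources and sinks.* Consider a window $I$ of positive rank. Let $\xi$ assign a letter to each of the levels $1,\dots,t(I)$ other than the $h$ own levels of $I$. The nodes at depth $t(I)$ that agree with $\xi$ correspond to words, by reading the letters at the own levels.

For every such pair $(I,\xi)$ and every terminal $\tau$, add:

- a sink with demand $\theta m^{h-t(I)}|U|^{-h}$, with an arc from each of these nodes whose word serves $\tau$;
- a source with the same supply, with an arc to each of these nodes whose word serves $\tau$.

The added arcs have weight zero and capacity one, which is redundant. The network is acyclic and can be built in polynomial time.

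*Loads.* For each $(I,\xi)$, a flow determines a distribution $\mu_{I\xi}\in\mathcal P$ through the sinks and a distribution $\mu'_{I\xi}\in\mathcal P$ through the sources. Let $\omega\in[m]^H$ be a uniformly random leaf. Reading $\xi$ and the word from $\omega$, define

$$G_I=F_h^{\mu_{I\xi}}-F_h^{\mu'_{I\xi}},\qquad G_{I,t}=E[G_I\mid\omega_1,\dots,\omega_t].$$

Then $|G_{I,t}|\le\Delta^h$. Averaging $G_I$ over the letters at the own levels of $I$ gives zero, so

$$G_{I,t}=0\quad\text{if }t\text{ precedes }I.\tag{5}$$

The net flow from a node at depth $t(I)$ to the sources and sinks of $I$ is $\theta m^{-t(I)}G_I$. Let $X_t$ be the load of the arc at level $t$ on the path to $\omega$. Summing flow conservation over the subtree below this arc and using (5), we obtain

$$X_t=\hat x+\theta\sum_{I\ni t}G_{I,t},\tag{6}$$

where the sum is over windows of positive rank. Conversely, any choice of distributions in $\mathcal P$ gives a feasible flow, provided the loads (6) lie in $[0,1]$.

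Finally, let $X$ be $X_t$ at a random priced level, drawn independently of $\omega$. This is the load of an arc drawn with probability $w_a$. The cost of the flow is therefore $E\,g(X)$.

## 3 Comparing the Optimum with the Convex Envelope

The main result concerns only the loads, which is why it applies to every cost function.

**Proposition 1** *Fix rational numbers $0\le x^-<\hat x<x^+\le1$ and $0<\varepsilon<1$. From a 3SAT formula one can build, in polynomial time, an acyclic single-commodity network with capacities and with weights summing to one, such that the load $X$ of an arc drawn by weight has the following properties.*

*(i) Every feasible flow has $EX=\hat x$, and some feasible flow has $X\equiv\hat x$.*

*(ii) If the formula is satisfiable, some feasible flow has $\Pr(X\in\{x^-,x^+\})\ge1-\varepsilon$.*

*(iii) If the formula is unsatisfiable, every feasible flow has $E(X-\hat x)^2\le\varepsilon$.*

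Property (i) follows from (6), since each $G_I$ has mean zero and vanishes when every distribution is $\mu^0$. We prove (iii) by following an unsatisfiable formula through the three constructions, and then prove (ii).

**Proof of Proposition 1: Set System**

Suppose the formula is unsatisfiable. We show that, for every $\beta\ge0$,

$$\text{any }\beta k\text{ of the sets cover at most a fraction }\min\{\beta,\ 1-e^{-\beta}+\gamma\}\text{ of }U.\tag{7}$$

The argument is a version of Feige's [8]. The bound $\beta$ follows from (a). The second bound is trivial for $\beta\ge1/\gamma$, so assume $\beta<1/\gamma$.

The chosen sets give each $v\in A$ a list $\Lambda_v\subseteq\Sigma$, and these lists have average size $\beta$. For a uniform tuple, let $Q_i=\pi_{v_iy}(\Lambda_{v_i})$.

1. Let $p$ be the probability that $Q_1\cap Q_2\ne\emptyset$ and $|\Lambda_{v_1}|,|\Lambda_{v_2}|\le T$. Label each $v$ with a random member of its list. Independently, label each $y$ by choosing a random neighbor and projecting a random member of that neighbor's list. Use arbitrary labels where lists are empty. In expectation this satisfies at least a fraction $p/T^2$ of the edges, so $p\le\delta T^2$.

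2. By Markov's inequality, some $\Lambda_{v_i}$ has more than $T$ members with probability at most $d\beta/T\le\gamma/3$. Hence the $Q_i$ fail to be pairwise disjoint with probability at most $\gamma/3+d^2\delta T^2=2\gamma/3$.

3. If the $Q_i$ are disjoint, the probability over $\chi$ that the tuple is uncovered is
$$(1-1/d)^{\sum_i|Q_i|}\ge(1-1/d)^{\sum_i|\Lambda_{v_i}|}.$$
By Jensen's inequality, the mean of the right side over all tuples is at least
$$(1-1/d)^{d\beta}\ge e^{-\beta}e^{-\beta/(d-1)}\ge e^{-\beta}-\frac{\beta e^{-\beta}}{d-1}\ge e^{-\beta}-\frac\gamma3.$$

By steps 2 and 3, the uncovered fraction is at least $e^{-\beta}-\gamma$. ■

**Proof of Proposition 1: Block**

We next deduce from (7) that

$$C(\mu)\le\eta h\qquad\text{for every }\mu\in\mathcal P.\tag{8}$$

Call a nonempty prefix $\nu$ *heavy* if $\varphi(\nu)\ge\eta/2$. There are at most $2k^j/\eta$ heavy prefixes of length $j$. Draw a uniform terminal $\tau$. We will show that, on average, no word serving $\tau$ has many heavy prefixes.

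For a prefix $\nu$ of length $j$, define recursively

$$M_\nu=\max\{R_{\nu i}:\tau_{j+1}\in S_i\},\qquad R_\nu=M_\nu+\mathbf 1[\nu\text{ is heavy}],$$

with $M_\nu=0$ when $j=h$. The variable $R_\nu$ depends only on $\tau_{j+1},\dots,\tau_h$. For the empty prefix, $R_\emptyset$ is the largest number of heavy prefixes of a word serving $\tau$.

Fix $\nu$ with $j<h$. For $q\in[h]$, put

$$p_q=\Pr(M_\nu\ge q),\qquad\beta_q=\frac1k\sum_{i=1}^m\Pr(R_{\nu i}\ge q).$$

Given $\tau_{j+2},\dots,\tau_h$, the family $\{S_i:R_{\nu i}\ge q\}$ is fixed, and $M_\nu\ge q$ exactly when this family covers $\tau_{j+1}$. By (7) and Jensen's inequality,

$$p_q\le\beta_q\qquad\text{and}\qquad p_q\le1-e^{-\beta_q}+\gamma.$$

We have $-\ln(1-p)\ge p+p^2/2$, and $p+p^2/2$ has slope at most 2 on $[0,1]$. Applying this with $p=\max\{p_q-\gamma,0\}$ gives

$$p_q\le\beta_q-p_q^2/2+2\gamma.\tag{9}$$

Now $EM_\nu^2=\sum_q(2q-1)p_q$ and $\frac1k\sum_iER_{\nu i}^2=\sum_q(2q-1)\beta_q$. If $\nu$ is not heavy, then $p_q\le\beta_q$ gives

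$$ER_\nu^2\le\frac1k\sum_iER_{\nu i}^2.$$

If $\nu$ is heavy, then $ER_\nu^2=EM_\nu^2+2\sum_qp_q+1$, and (9) gives

$$\begin{aligned}ER_\nu^2-\frac1k\sum_iER_{\nu i}^2&\le1+2\gamma h^2+\sum_{q=1}^h\Big(2p_q-\frac{2q-1}2\,p_q^2\Big)\\&\le2+\sum_{q=1}^h\frac2{2q-1}\ \le\ 4+2\ln h.\end{aligned}$$

Both bounds also hold when $j=h$, with an empty sum over $i$. Multiply the bound for each prefix of length $j$ by $k^{-j}$ and add over all prefixes. The sum telescopes to

$$ER_\emptyset^2\le(4+2\ln h)\,\frac{2h}\eta\le\Big(\frac{\eta h}2\Big)^2,$$

where the last step uses (2).

By (3), $C(\mu)$ is the expected sum of $\varphi$ over the nonempty prefixes of a word drawn from $\mu$. Since $\mu\in\mathcal P$, we can draw this word so that it serves $\tau$. Its heavy prefixes then contribute at most $R_\emptyset$, and the others contribute at most $\eta h/2$. Since $ER_\emptyset\le\eta h/2$, this proves (8). ■

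**Proof of Proposition 1: Network, Unsatisfiable Case**

Fix a feasible flow. Let $t$ be the random priced level, and let $I_i$ be the window of rank $i$ that contains it. Put $D_i=G_{I_i,t}$, so that $X-\hat x=\theta\sum_{i=1}^LD_i$.

1. We first bound $ED_i^2$. Suppose $t$ lies in part $j$ of $I=I_i$. The conditional expectation of $G_I$, given $\xi$ and the letters at the first $j$ own levels, is $F_j^{\mu_{I\xi}}-F_j^{\mu'_{I\xi}}$. This information includes $\omega_1,\dots,\omega_t$. By Jensen's inequality, and because both terms are nonnegative,
$$E_\omega G_{I,t}^2\le E_\xi\Big[E\big(F_j^{\mu_{I\xi}}\big)^2+E\big(F_j^{\mu'_{I\xi}}\big)^2\Big].$$
Given $I_i=I$, part $j$ has probability $\Delta^{-j}/Z$. So (3), (8) and (4) give
$$ED_i^2\le2\eta h/Z\le4\eta V.$$

2. We next bound $ED_iD_{i'}$ for $i'<i$. We use the standard fact that a bounded martingale changes little over most of a long list of disjoint intervals. Fix $t$, write $I=I_i$ and $J=I_{i-1}$, and let $s(J)$ be the level just before $J$. Since $I_{i'}\subseteq J$, equation (5) shows that $D_{i'}$ has mean zero given $\omega_1,\dots,\omega_{s(J)}$. These letters determine $G_{I,s(J)}$. Therefore
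$$E_\omega D_iD_{i'}=E_\omega\big[(G_{I,t}-G_{I,s(J)})D_{i'}\big]\le\Delta^h\sqrt{K_J},$$
where $K_J=E_\omega(G_{I,t(J)}-G_{I,s(J)})^2$. Here we used the Cauchy–Schwarz inequality and the orthogonality of the increments of the martingale $(G_{I,t})_t$.

   By the same orthogonality, the values $K_J$ for the $N$ subwindows in any one part of $I$ sum to at most $EG_I^2\le\Delta^{2h}$. Since $J$ is uniform among these subwindows,
$$ED_iD_{i'}\le\Delta^{2h}/\sqrt N\le\eta V/L.$$

Combining the two steps with (4),

$$E(X-\hat x)^2\le5\eta\,\theta^2VL\le10\eta/\varepsilon=\varepsilon.$$

This proves (iii). ■

**Proof of Proposition 1: Network, Satisfiable Case**

For $Y\in[x^-,x^+]$, define the step size

$$\lambda(Y)=\begin{cases}\phantom{-}\min\{\theta,\ Y-x^-\}&\text{if }Y\le(x^-+x^+)/2,\\-\min\{\theta,\ x^+-Y\}&\text{otherwise.}\end{cases}$$

Since $\theta\Delta^h=(x^+-x^-)/2$, we have

$$Y+\lambda(Y)(F-1)\in[x^-,x^+]\qquad\text{for all }F\in[0,\Delta^h].\tag{10}$$

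1. We first construct the flow. Assign a random variable $Y_I$ to each window, beginning with $Y_I=\hat x$ at rank $L$. If $J$ is one of the $N$ subwindows in part $j$ of $I$, let
$$Y_J=Y_I+\lambda(Y_I)(F_j^*-1),\tag{11}$$
where $F_j^*$ is evaluated on the letters at the first $j$ own levels of $I$. By induction, each $Y_I$ lies in $[x^-,x^+]$ and depends only on letters preceding $I$. In particular, $\xi$ determines $\lambda=\lambda(Y_I)$.

   If $\lambda\ge0$, choose
$$\mu_{I\xi}=\Big(1-\frac{|\lambda|}\theta\Big)\mu^0+\frac{|\lambda|}\theta\,\mu^*,\qquad\mu'_{I\xi}=\mu^0.$$
If $\lambda<0$, exchange these two distributions. In both cases $\theta G_{I,t}=\lambda(Y_I)(F_j^*-1)$ at every level $t$ in part $j$ of $I$. By (6), a priced level $J$ has load $Y_J$, and an own level has load $Y_J$ for any subwindow $J$ in its part. All tree loads thus lie in $[x^-,x^+]$, and the flow is feasible.

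2. We now follow $Y_I$ through the windows that contain a random priced level. Different windows have disjoint own levels, and the parts are chosen independently. So (11) describes a walk of $L$ steps from $\hat x$ to $X$, with steps
$$Y\mapsto Y+\lambda(Y)(F-1).$$
The variables $F$ are independent. Each has mean one and variance $V$, and is zero with probability at least $1/2$. The walk is therefore a martingale, and it stops on reaching $x^-$ or $x^+$.

   Call a step *long* if it starts at distance more than $\theta$ from $\{x^-,x^+\}$, and *short* if this distance lies in $(0,\theta]$. A long step has conditional variance $\theta^2V$, while $X\in[0,1]$ has variance at most $1/4$. Hence the expected number of long steps is at most $1/(4\theta^2V)$. A short step reaches an endpoint whenever $F=0$, so the expected number of short steps is at most 2.

   If $X\notin\{x^-,x^+\}$, all $L$ steps are long or short. By Markov's inequality and (4), this has probability at most
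$$\frac1L\Big(\frac1{4\theta^2V}+2\Big)\le\frac1{L\theta^2V}\le\varepsilon.$$

This proves (ii) and completes the proof of Proposition 1. ■

We now apply the proposition to costs. Wherever $g$ lies above its envelope, it is hard to tell which of the two values describes the optimum.

**Corollary 2** *Let $g$ be as in Section 1, let $\hat x$ be rational, and suppose $0<2\varepsilon<g(\hat x)-\underline g(\hat x)$. Among acyclic instances of $NF(g)$ with $z^{LP}=\underline g(\hat x)$, it is NP-hard to distinguish*

$$z^*\le\underline g(\hat x)+\varepsilon\qquad\text{from}\qquad z^*\ge g(\hat x)-\varepsilon.$$

**Proof:** The point $\hat x$ lies strictly between consecutive vertices $x^-$ and $x^+$ of $\underline g$. Let $\ell$ be the affine function that agrees with $g$ at these two points, so that $\ell(\hat x)=\underline g(\hat x)$. Apply Proposition 1 with a tolerance $\varepsilon'$. Property (i) and Jensen's inequality give $z^{LP}=\underline g(\hat x)$.

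If the formula is satisfiable, the flow in (ii) costs

$$E\,\ell(X)+E\,(g-\ell)(X)\le\underline g(\hat x)+\varepsilon'\sup|g-\ell|.$$

By lower semi-continuity, there is $\zeta>0$ such that $g\ge g(\hat x)-\varepsilon/2$ within distance $\zeta$ of $\hat x$. If the formula is unsatisfiable, (iii) and Chebyshev's inequality show that every flow costs at least

$$g(\hat x)-\frac\varepsilon2-\frac{2\varepsilon'}{\zeta^2}\sup|g|.$$

A small enough $\varepsilon'$ gives both bounds. ■

**Corollary 3** *Let $g$ be as in Section 1 and non-convex. The following hold even for acyclic instances of $NF(g)$.*

*(i) Fix $0<\kappa\le1$. Unless P = NP, no polynomial-time algorithm always returns a number $z$ with*
$$z^{LP}+\kappa\,(z^*-z^{LP})\le z\le z^*.$$

*(ii) If $g\ge0$, it is NP-hard to approximate $z^*$ within any constant factor $r$ with $1\le r<\rho(g)$. When $\rho(g)$ is finite, the LP relaxation of each textbook model achieves the factor $\rho(g)$.*

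**Proof:** For $r\ge1$, the function $g-r\underline g$ is lower semi-continuous. If it is positive somewhere, it is therefore positive at a rational point.

For (i), choose a rational $\hat x$ with $\Gamma=g(\hat x)-\underline g(\hat x)>0$, and choose $\varepsilon>0$ with $\varepsilon<\kappa(\Gamma-\varepsilon)$. Comparing $z$ with $\underline g(\hat x)+\varepsilon$ distinguishes the two cases of Corollary 2.

For (ii), choose a rational $\hat x$ and $\varepsilon>0$ with $g(\hat x)-\varepsilon>r(\underline g(\hat x)+\varepsilon)$. An approximation within a factor $r$ then distinguishes the two cases. The positive statement follows from $g\le\rho(g)\underline g$. ■

Part (i) covers every relaxation that can be built and solved in polynomial time, including those that couple the arcs. Unless NP = coNP, it also covers lower bounds that have polynomial-size certificates checkable in polynomial time, such as branch-and-cut proofs of polynomial encoding length. Indeed, a certificate that $z^*>\underline g(\hat x)+\varepsilon$ would certify that the formula is unsatisfiable.

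For concave costs, one block is enough, and the network becomes much simpler.

**Proposition 4** *Let $g$ be as in Section 1 and also continuous, concave and not linear, with $g(1)>0$. Then $\rho(g)=c^1/g(1)$. Approximating $NF(g)$ within a constant factor $r<\rho(g)$ is NP-hard even for acyclic networks with a single source and redundant capacities.*

**Proof:** Concavity gives $\underline g(x)=g(1)x$ and $0\le g(x)\le c^1x$, with $g(x)=c^1x$ on the first segment. This determines $\rho(g)$.

Take the complete $m$-ary tree of depth $h$, with supply one at the root. Add one sink of demand $|U|^{-h}$ for each terminal. Join each leaf to the terminals it serves by arcs of weight zero and capacity one. Give the arcs at level $j$ capacity $k^{-j}$ and weight $k^{-j}/h$.

Every nonnegative flow that meets the demands defines some $\mu\in\mathcal P$. The arc entering $\nu$ has load $\varphi(\nu)\le1$, so the capacities are redundant.

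If the formula is satisfiable, $\mu^*$ fills $k^j$ arcs at level $j$ and leaves the others empty. Its cost is $g(1)$.

If the formula is unsatisfiable, we use the inequality $g(x)\ge c^1x(1-x/b^1)$, which holds on all of $[0,1]$. By (3) and (8), every flow costs at least

$$\frac{c^1}h\sum_{j=1}^h\ \sum_{\nu\in[m]^j}\mu(\nu)\Big(1-\frac{\varphi(\nu)}{b^1}\Big)\ge c^1\Big(1-\frac\eta{b^1}\Big).$$

This exceeds $r\,g(1)$ when $\eta$ is small enough. ■

In the setting of Proposition 4, the LP relaxation is a shortest path problem. Routing every demand along a shortest path thus has the best constant guarantee available in polynomial time, unless P = NP.

## 4 Conclusion

The three textbook models were known to be equally strong. We have shown that, for flows with scaled copies of any fixed non-convex piecewise linear cost, their worst-case guarantee is also optimal among all polynomial-time methods, unless P = NP. The hard networks are very large, and the result does not conflict with the gains that disaggregation and cuts achieve in practice. It shows that any guarantee for those gains must rest on more than flow conservation and the shape of the cost.

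Our networks use only a constant number of distinct capacities, but the ratios between them grow with the input. We leave open whether the threshold is still $\rho(g)$ for every $g\ge0$ when all arcs of positive weight have the same capacity.
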